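# Sharp residual rates for an explicit iterative algorithm with slowly varying relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yang proved strong convergence of an explicit algorithm for variational inequalities over the common fixed points of $N$ nonexpansive mappings $T_i$, assuming that the increments of its relaxation parameters tend to zero. We determine how these increments affect the residual $\max_i\|x_n-T_ix_n\|$. Let $N\ge2$, let $\alpha_k$ be the step sizes, and let the increments be bounded by a nonincreasing sequence $\delta_k$. Under regularity conditions on these two sequences, the worst-case residual for normalized problems in Hilbert space has the exact order
$$\Bigl(\alpha_n+\frac{\delta_n}{\sqrt{\alpha_n+\delta_n}}\Bigr)^{1/2}.$$
Thus the rate for constant parameters is guaranteed precisely when $\delta_n=O(\alpha_n^{3/2})$. The lower bound also holds for each prescribed smooth choice of parameters that satisfies derivative bounds and a Wronskian condition. For example, let $\alpha_k=A/(k+k_0)$ with $A$ large enough, and let the relaxation vector be $b+(k+k_0)^{-s}e$ with $0<s<1/2$. The exact order is $n^{-1/2}$ if $e$ is a multiple of $b$, and $n^{-1/4-s/2}$ otherwise. The examples use two orthogonal operators on $L^2(\mathbb R)$. The rates carry over to strictly pseudo-contractive mappings.

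**Keywords:** nonexpansive mapping; variational inequalities; common fixed points; asymptotic regularity; lower bounds

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive mappings of a real Hilbert space $H$ with $C=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Let $F:H\to H$ be $L$-Lipschitzian and $\eta$-strongly monotone, and let $V:H\to H$ be $L_V$-Lipschitzian. We consider the problem of finding $x^*\in C$ with
$$\langle(\mu F-\gamma V)x^*,x-x^*\rangle\ge0,\qquad\forall x\in C,\tag{1.1}$$
where $0<\eta\le L$, $\gamma>0$ and
$$0<\mu<2\eta/L^2,\qquad \tau=\mu(\eta-\tfrac12\mu L^2),\qquad c:=\tau-\gamma L_V>0.$$

In 2001, Yamada [1] treated the case $V=0$ by the hybrid steepest descent method. Viscosity terms were added by Marino and Xu [2] and by Tian [3]. In 2011, Buong and Duong [4] used a product of relaxations of the $T_i$, and Zhou and Wang [5] simplified their scheme.

In 2014, Zhang and Yang [6] studied the algorithm
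$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k,\qquad T_i^k=(1-\beta_k^i)I+\beta_k^iT_i,\tag{1.2}$$
with $\beta_k^i\in(\xi,\zeta)$ and $0<\xi<\zeta<1$. Using a lemma of Suzuki [7], they showed that $x_k\to x^*$ if $\alpha_k\to0$, $\sum\alpha_k=\infty$ and
$$|\beta_{k+1}^i-\beta_k^i|\to0,\qquad i=1,\dots,N.\tag{1.3}$$

Convergence theorems for strongly nonexpansive sequences need no comparison of consecutive operators; see Aoyama and Kimura [8, 9]. Condition (1.3) may therefore look like a by-product of the proof. We show that the increments in (1.3) govern the decay of the residual
$$r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$

The closest quantitative results are the following. In 2017, Sabach and Shtern [10] obtained a residual $O(1/n)$ for the viscosity method with one mapping, and in 2021 Lieder [11] found a tight bound for Halpern's iteration. Leuştean and Pinto [12] and Cheval and Leuştean [13] extended the method of [10] to other iterations. In particular, [13, Proposition 3.9] retains the order $1/n$ for operators that change by $O(n^{-2})$ per step. Effective bounds for finite families are given in [14, 15]. Reich and Zalas [16] estimated the distances to the individual sets for cyclic projections.

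Suppose the increments in (1.3) are bounded by $\delta_k$. The recurrence used in [10, 12, 13] then leads to estimates of the form $\|x_{n+1}-x_n\|=O(\alpha_n+\delta_n/\alpha_n)$. We replace the right side by
$$\Psi_n=\max\bigl\{\alpha_n,\ \min\{\delta_n\alpha_n^{-1/2},\ \delta_n^{1/2}\}\bigr\}\asymp\alpha_n+\frac{\delta_n}{\sqrt{\alpha_n+\delta_n}}.\tag{1.4}$$
For $N\ge2$ and nonincreasing $\delta_k$, under conditions (A) and (B) of Section 2, we prove that $\sqrt{\Psi_n}$ is the exact worst-case order of $r(x_n)$. If $\alpha_k=A/(k+k_0)$ with $cA>1$ and $k_0\ge2A$, and $\delta_k=(k+k_0)^{-a}$, there are three regimes:

| Decay of the increments | Worst-case order of $r(x_n)$ |
|---|---|
| $0\le a\le1$ | $n^{-a/4}$ |
| $1\le a\le3/2$ | $n^{-(2a-1)/4}$ |
| $a\ge3/2$ | $n^{-1/2}$ |

Oscillating parameters are not needed for these lower bounds. In each regime it suffices to move one parameter monotonically. Moreover, our construction applies to smooth parameters given in advance, provided that the ratio of two of them drifts as specified in Theorem 3.3. For instance, with the step sizes above, the convergent choice $\beta_k^1=\frac12$, $\beta_k^2=\frac12+\frac1{4\log(k+k_0)}$ has worst-case order $n^{-1/4}/\log n$. Using the second formula for both parameters gives $n^{-1/2}$.

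Our results concern residuals, not the distance to $x^*$, and the examples are infinite-dimensional. The last section treats the strictly pseudo-contractive version of (1.2).

## 2 Preliminaries

The constants $N,L,\eta,L_V,\mu,\gamma,\xi,\zeta$ are fixed throughout. Note that $c\le\tau\le\frac12$ and $\mu\eta<2$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line, and $a\asymp b$ means $\kappa b\le a\le Kb$.

A *schedule* is a sequence $\beta=\{\beta_k\}$ in $(\xi,\zeta)^N$. For $b\in[0,1]^N$ put
$$S_b=\bigl((1-b^N)I+b^NT_N\bigr)\cdots\bigl((1-b^1)I+b^1T_1\bigr),$$
and write $S_k=S_{\beta_k}$.

**Definition 2.1** Given $\{\alpha_k\}$ and a schedule $\beta$, let $R_n(\beta)$ be the supremum of $r(x_n)$ over all $H,T_i,F,V,x_0$ as in Section 1 for which some $p\in C$ satisfies
$$\|x_0-p\|\le1,\qquad\|\gamma Vp-\mu Fp\|\le1.\tag{2.1}$$

Any problem can be brought to the form (2.1) by rescaling the norm. We use the following conditions.

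**(A)** The sequence $\alpha_k\in(0,\frac12]$ is nonincreasing, tends to $0$, and satisfies $\limsup_k(1/\alpha_{k+1}-1/\alpha_k)<c$.

**(B)** We have $\delta_k\in[0,1]$, and the sequence (1.4) satisfies $\limsup_k\alpha_k^{-1}(\Psi_k/\Psi_{k+1}-1)<c$.

Both hold for $\alpha_k=A(k+k_0)^{-a_0}\le\frac12$ and $\delta_k=\min\{1,B(k+k_0)^{-a}\}$ with $a,B\ge0$, provided that $0<a_0<1$, or that $a_0=1$ and $cA>1$. Indeed, $\Psi_k$ is then eventually a multiple of $(k+k_0)^{-a_1}$ with $0\le a_1\le a_0$.

Condition (A) implies that, for large $n$,
$$1/\alpha_n\le n/2,\qquad \alpha_n\le\alpha_k\le2\alpha_n\quad(n-1/\alpha_n\le k\le n).\tag{2.2}$$
In particular, $\sum\alpha_k=\infty$.

The first lemma is standard. For projections, its last inequality corresponds to [16, Lemma 3.1].

**Lemma 2.1** *For $b\in[\xi,\zeta]^N$, $x\in H$ and $p\in C$,*
$$\|x-S_bx\|\le Kr(x),\qquad \|S_bx-p\|^2\le\|x-p\|^2-\kappa r(x)^2,$$
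$$r(x)^2\le K\|x-p\|\,\|x-S_bx\|.$$

*Proof* Set $y_0=x$, $v_i=y_{i-1}-T_iy_{i-1}$ and $y_i=y_{i-1}-b^iv_i$, so that $y_N=S_bx$. Since $I-T_i$ is $2$-Lipschitzian, $\|v_i-(x-T_ix)\|\le2\sum_{j<i}\|v_j\|$. Hence
$$\max_i\|v_i\|\asymp r(x),\tag{2.3}$$
which gives the first inequality. The second follows by summing
$$\|y_i-p\|^2\le\|y_{i-1}-p\|^2-b^i(1-b^i)\|v_i\|^2.$$
The third follows from the second by factoring the difference of squares. □

The next lemma separates a common rescaling of the parameters from other changes.

**Lemma 2.2** *Let $b,\bar b\in[\xi,\zeta]^N$ and $\nu\in\mathbb R$ satisfy $|\bar b^i-(1+\nu)b^i|\le\delta$ for all $i$. Then, for $x,\bar x\in H$,*
$$\|S_{\bar b}\bar x-S_bx\|\le\bigl(\|\bar x-x\|^2+K\nu^2r(x)^2\bigr)^{1/2}+|\nu|\,\|x-S_bx\|+K\delta r(x).$$

*Proof* Define $y_i,v_i$ as above, and define $\bar y_i,\bar v_i$ in the same way from $\bar x,\bar b$. Put
$$u_i=\bar v_i-v_i,\qquad e_i=\sum_{j\le i}(\bar b^j-b^j)v_j,\qquad z_i=\bar y_i-y_i+e_i.$$
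Then $z_0=\bar x-x$ and $z_i=z_{i-1}-\bar b^iu_i$. Nonexpansiveness of $T_i$ gives $2\langle u_i,z_{i-1}-e_{i-1}\rangle\ge\|u_i\|^2$. Therefore
$$\begin{aligned}\|z_i\|^2&\le\|z_{i-1}\|^2-\bar b^i(1-\bar b^i)\|u_i\|^2+2\bar b^i\|u_i\|\|e_{i-1}\|\\&\le\|z_{i-1}\|^2+\frac{\zeta}{1-\zeta}\|e_{i-1}\|^2.\end{aligned}$$
By (2.3), $\|e_i\|\le K(|\nu|+\delta)r(x)$ and $\|e_N-\nu(x-S_bx)\|\le K\delta r(x)$. Since $S_{\bar b}\bar x-S_bx=z_N-e_N$, the result follows. □

Our examples act on the real space $L^2(\mathbb R)$. Shifts are known test cases for averaged iterations (see [17]), and we use shifts whose length depends on position. Let $g$ be a smooth function that is constant or compactly supported, and let $G_s$ be the flow of $\dot y=g(y)$. The operators
$$U_s^gf=(f\circ G_{-s})\sqrt{G_{-s}'}$$
form a group of orthogonal operators that preserve nonnegativity. For $f\in C_c^\infty(\mathbb R)$,
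$$\frac d{ds}U_s^gf=-U_s^gX_gf,\qquad X_gf=gf'+\tfrac12g'f.$$
For $N\ge2$, a *transport problem* is the choice
$$T_1=U_1^{g_1},\quad T_2=U_1^{g_2},\quad T_i=I\ (i>2),\quad F=\eta I,\quad V\equiv u/\gamma,\quad x_0=0,\tag{2.4}$$
where $u\ge0$ is a unit vector. It satisfies (2.1) with $p=0$.

Fix $\phi\in C_c^\infty((-1,1))$ with $\phi\ge0$ and $\|\phi\|=1$. For $t\in\mathbb R$ and $w>0$ define
$$f_{t,w}(y)=w^{-1/2}\phi\Bigl(\frac{y-t}w\Bigr),\qquad [g]_{t,w}=\sup_{|y-t|\le w}\Bigl(\frac{|g(y)|}w+|g'(y)|+w|g''(y)|\Bigr).$$

**Lemma 2.3** *Let $f=f_{t,w}$. For every smooth $v$,*
$$\|X_vf\|\le K\sup_{|y-t|\le w}\bigl(|v(y)|/w+|v'(y)|\bigr).\tag{2.5}$$
*For a transport problem and $b\in[0,1]^N$,*
$$\|S_bf-f+X_{b^1g_1+b^2g_2}f\|\le K\bigl([g_1]_{t,w}^2+[g_2]_{t,w}^2\bigr).\tag{2.6}$$
*The constants depend only on $\phi$.*

*Proof* Since $\|f^{(j)}\|=w^{-j}\|\phi^{(j)}\|$, we obtain (2.5). By the product rule, we also obtain $\|X_{g_i}X_{g_j}f\|\le K[g_i]_{t,w}[g_j]_{t,w}$. For $\psi\in C_c^\infty(\mathbb R)$, Taylor's formula gives
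$$\|(T_i-I)\psi\|\le\|X_{g_i}\psi\|,\qquad\|(T_i-I+X_{g_i})\psi\|\le\tfrac12\|X_{g_i}^2\psi\|.$$
Consequently $\|(T_2-I)(T_1-I)f\|\le\|X_{g_2}X_{g_1}f\|+\|X_{g_1}^2f\|$. Now (2.6) follows from
$$S_b=I+b^1(T_1-I)+b^2(T_2-I)+b^1b^2(T_2-I)(T_1-I).\qquad\square$$

**Lemma 2.4** *Assume* (A), *and let $n$ be large. For a transport problem, suppose that a unit vector $f\ge0$, a number $\theta>0$ and an integer $P\ge1$ satisfy:*

(i) *$\|S_{n-1}\cdots S_ju-f\|\le\frac12$ for at least $\theta/\alpha_n$ integers $j\in[n-1/\alpha_n,n]$;*

(ii) *the vectors $T_2^{lP}f$, $l=0,1,2,\dots$, are pairwise orthogonal.*

*Then $\|x_n-T_2x_n\|\ge\kappa\theta^2/P$, where $\kappa$ depends only on $\mu\eta$.*

*Proof* Put $a_k=\mu\eta\alpha_k\in(0,1)$ and $y_k=\mu\eta x_k$. Then $y_{k+1}=a_ku+(1-a_k)S_ky_k$. Hence $\|y_n\|\le1$ and
$$y_n=\sum_{j=1}^na_{j-1}\prod_{k=j}^{n-1}(1-a_k)\;S_{n-1}\cdots S_ju.$$
Every summand is a nonnegative function. By (2.2), the coefficient of each summand in (i) is at least $\mu\eta\alpha_n(1-4\alpha_n)^{1/\alpha_n}\ge\kappa\alpha_n$. Thus $\langle y_n,f\rangle\ge\kappa\theta$.

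We finish with the argument for the discrete Agmon inequality. Let $c_l=\langle y_n,T_2^{lP}f\rangle$. Bessel's inequality gives
$$\sum_lc_l^2\le1,\qquad\sum_l(c_l-c_{l+1})^2\le\|y_n-T_2^{-P}y_n\|^2.$$
Hence
$$c_0^2=\sum_{l\ge0}(c_l-c_{l+1})(c_l+c_{l+1})\le2P\|y_n-T_2y_n\|.\qquad\square$$

## 3 Main results

We begin with the upper bound. The case $\nu_k=0$ is the quantitative form of (1.3).

**Theorem 3.1** *Assume* (A) *and* (B). *Let $\Lambda\ge1$ and $\nu_k=o(\alpha_k)$. If a schedule satisfies*
$$|\beta_{k+1}^i-(1+\nu_k)\beta_k^i|\le\Lambda\delta_k\qquad(k\ge k_1,\ 1\le i\le N),\tag{3.1}$$
*then every problem satisfying* (2.1) *has*
$$\|x_{n+1}-x_n\|\le K\Psi_n,\qquad r(x_n)\le K\sqrt{\Psi_n}.$$
*Here $K$ depends only on the fixed constants, $\Lambda$, $k_1$ and the sequences $\alpha_k,\delta_k,\nu_k$.*

*Proof* The mapping $I-\mu F$ has Lipschitz constant at most $\sqrt{1-2\tau}\le1-\tau$. By convexity, $I-\mu\alpha_kF$ is $(1-\tau\alpha_k)$-Lipschitzian. Thus
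$$\|x_{k+1}-p\|\le(1-c\alpha_k)\|x_k-p\|+\alpha_k,$$
and $\|x_k-p\|\le1/c$. It follows that $\|\gamma Vx_k-\mu FS_kx_k\|\le K$, so $\|x_{k+1}-S_kx_k\|\le K\alpha_k$.

Write $r_k=r(x_k)$, $E_k=\|x_k-p\|^2$ and $d_k=\max\{\|x_{k+1}-x_k\|,\alpha_k\}$. Then $\|x_k-S_kx_k\|\le Kd_k$. Lemma 2.1 gives a constant $\kappa_0>0$ with
$$E_{k+1}\le E_k-\kappa_0r_k^2+K\alpha_k,\qquad r_k^2\le Kd_k,\qquad d_k\le K(r_k+\alpha_k).\tag{3.2}$$

First, we derive a recurrence for $d_k$. For large $k$, Lemma 2.2 and $d_k\ge\alpha_k$ yield
$$\begin{aligned}\|S_{k+1}x_{k+1}-S_kx_k\|&\le(d_k^2+K\nu_k^2d_k)^{1/2}+K|\nu_k|d_k+K\delta_kr_k\\&\le(1+o(\alpha_k))d_k+K\delta_kr_k,\end{aligned}$$
uniformly over the problems and schedules considered. Also,
$$\begin{aligned}x_{k+2}-x_{k+1}={}&(I-\mu\alpha_{k+1}F)S_{k+1}x_{k+1}-(I-\mu\alpha_{k+1}F)S_kx_k\\&+\alpha_{k+1}\gamma(Vx_{k+1}-Vx_k)+(\alpha_{k+1}-\alpha_k)(\gamma Vx_k-\mu FS_kx_k).\end{aligned}$$
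By (A), $0\le\alpha_k-\alpha_{k+1}\le\alpha_k^2$ for large $k$. Moreover, $\alpha_{k+1}\le(1-c\alpha_k)d_k+c\alpha_k^2$. Therefore
$$d_{k+1}\le(1-c\alpha_k+o(\alpha_k))d_k+K\delta_kr_k+K\alpha_k^2.$$
Put $q_k=d_k/\Psi_k$. By (B) and $\Psi_k\ge\alpha_k$, for large $k$ we have
$$q_{k+1}\le(1-\kappa\alpha_k)q_k+K\delta_kr_k/\Psi_k+K\alpha_k.\tag{3.3}$$

Next, we show that $q_k+E_k$ is bounded. Let $s_k=\max\{\alpha_k,\delta_k\}$. From (1.4),
$$\delta_k^2/\Psi_k^2\le s_k\le\alpha_k+\Psi_k^2.$$
The first inequality shows that the middle term in (3.3) is at most $\frac12\kappa_0r_k^2+Ks_k$. By (3.2), $\frac12\kappa_0r_k^2\ge\kappa\Psi_k^2q_k^2-K\alpha_k$. Adding (3.3) to the first inequality of (3.2), we get
$$q_{k+1}+E_{k+1}\le q_k+E_k-\kappa\alpha_kq_k-\kappa\Psi_k^2q_k^2+Ks_k.$$
If $q_k\ge\max\{1,K/\kappa\}$, the right side is at most $q_k+E_k$. Otherwise it is bounded by a constant. The finitely many initial terms are uniformly bounded, so $q_k\le K$ for all $k$. The inequality $r_k^2\le Kd_k$ completes the proof. □

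The next theorem contains the examples. The indices $1,2$ may be replaced by any pair $i<j$, by taking the other mappings to be $I$. The *Wronskian* of a curve $b=(b^1,b^2)$ is $W=b^1(b^2)'-b^2(b^1)'$.

**Theorem 3.2** *Assume* (A), *and let $N\ge2$ and $\Lambda\ge1$. There are $Q\ge1$ and $\kappa>0$, depending only on $\Lambda$ and the fixed constants, such that the following hold for all large $n$ and all schedules, with $M=1/\alpha_n$.*

(a) *If $|\beta_k^1\beta_n^2-\beta_k^2\beta_n^1|\le\Lambda\sqrt{\alpha_n}$ for $n-M\le k\le n$, then some transport problem has*
$$\|x_n-T_2x_n\|\ge\kappa\sqrt{\alpha_n}.$$

(b) *Let $1\le m\le M$ and $Qm^{-3/2}\le\delta\le1/m$. On $J=[n-M,n+m]$ put*
$$\sigma(t)=n+2m-t,\qquad D(t)=\delta\,(m/\sigma(t))^{7/6}.$$
*Suppose that $(\beta_k^1,\beta_k^2)=b(k)$ for $n-M\le k\le n$, where $b:J\to[\xi,\zeta]^2$ is smooth and*
$$|b^{(j)}|\le\Lambda D\sigma^{1-j}\quad(j=1,2,3),\qquad|W|\ge D/\Lambda.\tag{3.4}$$
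*Then some transport problem has*
$$\|x_n-T_2x_n\|\ge\kappa(\delta\sqrt m)^{1/2}.$$

*Proof* (a) Take $g_1\equiv-\beta_n^2$, $g_2\equiv\beta_n^1$, $w=\alpha_n^{-1/2}$ and $u=f=f_{0,w}$. Lemma 2.3 gives $\|S_kf-f\|\le K\alpha_n$ for $n-M\le k\le n$. By telescoping, condition (i) of Lemma 2.4 holds for a small constant $\theta$. Condition (ii) holds with $P=\lceil2w/\xi\rceil$. This proves (a).

(b) We shall move a bump function along the line at unit speed and use the drift of $b$ to compress it. At time $n$ the narrow bump lies in a region where $T_1$ and $T_2$ displace it in opposite directions.

Let $\varepsilon>0$ be small and put $Q=\varepsilon^{-3}$. All constants below are independent of $\varepsilon,n,m,\delta$ until $\varepsilon$ is fixed in Step 4.

*Step 1: the width of the bump.* Put $w_*=(\varepsilon\delta\sqrt m)^{-1}$. The assumptions on $\delta$ give
$$\varepsilon^{-1}\le w_*\le\varepsilon^2m,\qquad\delta w_*^{3/2}\le1,\qquad\frac1{\delta m}\le\varepsilon^2\sqrt{w_*}.\tag{3.5}$$
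Define $\ell>0$ by
$$\varepsilon M(\ell/M)^4(m/M)^{3/4}=w_*.$$
Since $w_*\le\varepsilon m$, we have $\ell\le M$. For $t\in J$ set
$$s=t-n+\frac M4,\qquad z=\sqrt{s^2+\ell^2},\qquad w(t)=\varepsilon M\Bigl(\frac{z-s}M\Bigr)^2\Bigl(\frac\sigma M\Bigr)^{3/4},$$
$$h=-\frac{w'}w=\frac2z+\frac3{4\sigma},\qquad\rho=\frac h{Dw}.$$
On $J$ we have $m\le\sigma\le3M$ and
$$D\le1/\sigma\le\tfrac43h,\qquad|h'|\le Kh^2,\qquad|h''|\le Kh^3.\tag{3.6}$$

Let $t_0=\lceil n-M/2\rceil$. We claim that
$$hw\le K\varepsilon\ \text{ on }[t_0,n],\qquad\sum_{k=t_0}^nh(k)^2w(k)\le K\varepsilon,\qquad\sum_{k=t_0}^n\rho(k)^2\le K\varepsilon^2.\tag{3.7}$$

If $t_0\le t\le n-M/8$, then $\sigma\asymp M$, $z\le2M$ and $h\asymp1/z$. The identity $(z-s)(z+s)=\ell^2$ gives $\ell^2/(2z)\le z-s\le2z$. Hence
$$hw\le K\varepsilon,\qquad h^2w\le\frac{K\varepsilon}M,\qquad\frac hw\le\frac{KM^2}{\varepsilon\ell^4}=\frac K{Mw_*}\Bigl(\frac mM\Bigr)^{3/4}.$$

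If $n-M/8\le t\le n$, then $z\asymp s\asymp M$ and $z-s\asymp\ell^2/M$. Hence
$$h\asymp1/\sigma,\qquad w\asymp w_*(\sigma/m)^{3/4}.\tag{3.8}$$
On this second interval, $hw\le Kw_*/m$. The sum of $h^2w$ over its integers is at most
$$Kw_*m^{-3/4}\sum_{k\le n}\sigma(k)^{-5/4}\le Kw_*/m.$$
In view of (3.5), the first two claims follow.

On both intervals $h/w\le K(\sigma w_*)^{-1}(m/\sigma)^{3/4}$. Thus
$$\rho^2\le K\varepsilon^2m^{-1}(m/\sigma)^{7/6},$$
and summation proves the third claim.

Put $\bar w=w(n)\asymp w_*$ and $I_t=[t-w(t),t+w(t)]$. For small $\varepsilon$ and $t\in[t_0,n]$, we have
$$w(t)\ge\bar w\ge1,\qquad|w'(t)|\le\tfrac12,\qquad w(t)\le\tfrac12\min\{z(t),\sigma(t)\}.$$
Since $z$ and $\sigma$ are $1$-Lipschitzian, the values of $h$ and $D$ on $I_t$ are comparable to their values at $t$. Furthermore, $t+w(t)$ is increasing on $[t_0,n]$, $w(t)\le K\varepsilon M$, and $\bar w\le K\varepsilon^2m$. So all these intervals $I_t$ lie in $J'=[n-3M/4,n+m/2]$.

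*Step 2: the operators.* On $J$ define
$$g=\frac1W\bigl((b^2)'-hb^2,\ hb^1-(b^1)'\bigr).$$
This is the solution of the linear system
$$b\cdot g=1,\qquad b'\cdot g=h.\tag{3.9}$$
By (3.4) and (3.6), for $j=0,1,2$ we have $|W^{(j)}|\le KDh^j$, and the $j$th derivatives of the two numerators are bounded by $Kh^{j+1}$. Since $|W|\ge D/\Lambda$,
$$|g^{(j)}|\le Kh^{j+1}/D\qquad(j=0,1,2).\tag{3.10}$$
Multiply $g$ by a smooth cutoff that equals $1$ on $J'$ and is supported in the interior of $J$. Extend it by zero, and keep the name $g$.

Fix $\chi\in C_c^\infty((-2,2))$ with $\chi=1$ on $[-1,1]$, and put
$$\hat g(y)=\varepsilon\sqrt{\bar w}\,\chi\Bigl(\frac{y-n}{\bar w}\Bigr)\bigl(-b^2(n),\ b^1(n)\bigr).$$
Write $f_t=f_{t,w(t)}$. We use the transport problem with $(g_1,g_2)=g+\hat g$ and $u=f_{t_0}$.

*Step 3: the iteration follows the bump.* We prove that
$$\sum_{k=t_0}^{n-1}\|S_kf_k-f_{k+1}\|\le K\varepsilon.\tag{3.11}$$
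Direct differentiation gives
$$\partial_tf_t=-X_{l_t}f_t,\qquad l_t(y)=1-h(t)(y-t).$$
Since $hw\le1$ and $|h'|\le Kh^2$, it also gives $\|\partial_tf_t\|\le K/w$ and $\|\partial_t^2f_t\|\le K/w^2$ on $[t_0,n]$. Using Taylor's formula, $w(k+1)\ge w(k)/2$ and (3.6), we obtain
$$\|f_{k+1}-f_k+X_{l_k}f_k\|\le Kw(k)^{-2}\le K\rho(k)^2.\tag{3.12}$$

On $I_k$ consider
$$v_k(y)=b(k)\cdot g(y)=1+(b(k)-b(y))\cdot g(y).$$
By (3.9), $v_k(k)=1$ and $v_k'(k)=-h(k)$. By (3.4), (3.6) and (3.10),
$$|v_k''|=\bigl|-b''\cdot g-2b'\cdot g'+(b(k)-b)\cdot g''\bigr|\le Kh(k)^2\quad\text{on }I_k.$$
Thus (2.5) gives
$$\|X_{v_k-l_k}f_k\|\le Kh(k)^2w(k).\tag{3.13}$$
Also, (3.10) shows that each component of $g$ has $[\,\cdot\,]_{k,w(k)}\le K\rho(k)$.

It remains to account for $\hat g$. Since $w(k)\le\bar w+(n-k)/2$, its support can meet $I_k$ only when $n-k\le6\bar w$. For these $k$ we have $\bar w\le w(k)\le4\bar w$, so each component of $\hat g$ has $[\,\cdot\,]_{k,w(k)}\le K\varepsilon\bar w^{-1/2}$. In addition,
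$$|b^2(k)b^1(n)-b^1(k)b^2(n)|\le K\delta\bar w,$$
so (2.5) gives $\|X_{b(k)\cdot\hat g}f_k\|\le K\varepsilon\delta\sqrt{\bar w}$.

Combining these estimates with (2.6), (3.12) and (3.13), we bound the sum in (3.11) by
$$K\sum_{k=t_0}^{n-1}\bigl(\rho(k)^2+h(k)^2w(k)\bigr)+K\bar w\Bigl(\frac{\varepsilon^2}{\bar w}+\varepsilon\delta\sqrt{\bar w}\Bigr).$$
By (3.5) and (3.7), this is at most $K\varepsilon$.

*Step 4: the residual.* For $t_0\le t\le t_0+\varepsilon^2M$ we have $s\le-M/8$, so $w(t)\asymp\varepsilon M$. The bound on $\partial_tf_t$ then gives $\|f_t-u\|\le K\varepsilon$. By (3.11) and nonexpansiveness,
$$\|S_{n-1}\cdots S_ju-f_n\|\le K\varepsilon\qquad(t_0\le j\le t_0+\varepsilon^2M).$$
For small $\varepsilon$, condition (i) of Lemma 2.4 therefore holds with $f=f_n$ and $\theta=\varepsilon^2$.

On $I_n$, (3.8) and (3.10) give $|g|\le K/(\delta m)$. By (3.5), for small $\varepsilon$,
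$$g_2\ge\xi\varepsilon\sqrt{\bar w}-K\varepsilon^2\sqrt{\bar w}\ge\tfrac12\xi\varepsilon\sqrt{\bar w}\quad\text{on }I_n.$$
Let $P=\lceil4\sqrt{\bar w}/(\xi\varepsilon)\rceil$, and let $G$ be the flow of $g_2$. Then $G_P(n-\bar w)\ge n+\bar w$. The maps of the flow are increasing, so the intervals $G_{lP}(I_n)$, $l\ge0$, have disjoint interiors. They contain the supports of the functions $T_2^{lP}f_n$, which proves condition (ii).

Now fix $\varepsilon$ small enough for all the preceding steps. Then $P\le K(\delta\sqrt m)^{-1/2}$, and Lemma 2.4 proves (b). □

We first apply this construction to a schedule given in advance.

**Theorem 3.3** *Assume* (A), *and let $N\ge2$. Let $\beta_k=\beta(k)$ for a smooth curve $\beta:[0,\infty)\to(\xi,\zeta)^N$, and let $W$ be the Wronskian of two of its coordinates. Suppose that there are $\Lambda\ge1$ and $\delta_n\in(0,1]$ such that, for all large $n$, we have $\delta_n\le\alpha_n$ and*
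$$|\beta^{(j)}(t)|\le\Lambda\delta_n\alpha_n^{j-1}\quad(j=1,2,3),\qquad|W(t)|\ge\delta_n/\Lambda\tag{3.14}$$
*whenever $|t-n|\le1/\alpha_n$. Then $R_n(\beta)\ge\kappa\sqrt{\Psi_n}$ for large $n$. If* (B) *also holds, then*
$$R_n(\beta)\asymp\sqrt{\Psi_n}.$$

*Moreover, there is one family of orthogonal operators $T_i$ on a separable Hilbert space with the following property. For every positive sequence $\varepsilon_n\to0$, there is a constant mapping $V$ such that the iteration with $F=\eta I$ and $x_0=0$ satisfies*
$$\limsup_{n\to\infty}\frac{r(x_n)}{\varepsilon_n\sqrt{\Psi_n}}=\infty.$$

*Proof* We write the two coordinates as $1,2$. Take $m=M=1/\alpha_n$ and $\delta=\delta_n$. Since $M\le\sigma\le3M$, (3.14) implies (3.4) with $81\Lambda$ in place of $\Lambda$. Let $Q$ be the corresponding constant.

If $\delta_n\ge Q\alpha_n^{3/2}$, then $\delta\sqrt m=\Psi_n$, and Theorem 3.2(b) applies. Otherwise $\Psi_n\le Q\alpha_n$, and
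$$|\beta_k^1\beta_n^2-\beta_k^2\beta_n^1|\le K\delta_n/\alpha_n\le KQ\sqrt{\alpha_n}\qquad(n-M\le k\le n),$$
so Theorem 3.2(a) applies. This proves the lower bound. Under (B), Theorem 3.1 with $\nu_k=0$ gives the upper bound.

Finally, take the orthogonal direct sum, over all large $n$, of the operators just constructed. With $V\equiv u/\gamma$, the map $u\mapsto x_n-T_2x_n$ is bounded and linear, and its norm is at least $\kappa\sqrt{\Psi_n}$. The uniform boundedness principle gives the last assertion. □

The next theorem covers the whole range of increments.

**Theorem 3.4** *Assume* (A) *and* (B), *let $N\ge2$, and let $\delta_k$ be nonincreasing. Let $\mathcal B$ be the set of schedules with $|\beta_{k+1}^i-\beta_k^i|\le\delta_k$ for all $i$ and $k$. Then, for large $n$,*
$$\sup_{\beta\in\mathcal B}R_n(\beta)\asymp\sqrt{\Psi_n}.$$
*The lower bound is attained, up to a constant, by a schedule depending on $n$ in which one coordinate is nondecreasing and the others are constant. In particular, the supremum is $O(\sqrt{\alpha_n})$ if and only if $\delta_n=O(\alpha_n^{3/2})$.*

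*Proof* The upper bound is Theorem 3.1. For the lower bound put $b_0=(\xi+\zeta)/2$. In the notation of Theorem 3.2(b), consider
$$b^1(t)=b_0,\qquad b^2(t)=b_0+\frac{\zeta-\xi}{13}\int_{n-M}^tD(y)\,dy.$$
If $\delta m\le1$, then $\int_JD\le6\delta m\le6$, so this curve lies in $(\xi,\zeta)^2$. It satisfies (3.4) with a constant $\Lambda$ depending only on $\xi$ and $\zeta$. Let $Q$ correspond to this $\Lambda$, and choose
$$\delta=\min\{\delta_n,Q^{-2}\},\qquad m=\min\{M,1/\delta\},$$
with $1/0=\infty$.

Suppose that $\delta m^{3/2}\ge Q$. Set $\beta_k^2=b^2(k)$ for $n-M\le k\le n$. Set $\beta_k^2=b_0$ for smaller $k$ and $\beta_k^2=b^2(n)$ for larger $k$, and let all other coordinates equal $b_0$. The nonzero increments occur at indices $k<n$ and are at most $\delta\le\delta_k$. Thus $\beta\in\mathcal B$. Also,
$$\delta\sqrt m=\min\{\delta\alpha_n^{-1/2},\delta^{1/2}\},\qquad\delta\ge Q^{-2}\delta_n,\qquad\delta\sqrt m\ge Q/m\ge\alpha_n.$$
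Hence $\delta\sqrt m\ge Q^{-2}\Psi_n$, and Theorem 3.2(b) gives the result.

Suppose instead that $\delta m^{3/2}<Q$. Since $\delta\le Q^{-2}$, this forces $m=M$ and $\delta<Q\alpha_n^{3/2}$. For large $n$ we then have $\delta=\delta_n$ and $\Psi_n\le Q\alpha_n$. Theorem 3.2(a) gives the result with a constant schedule.

The last assertion follows from (1.4). □

Finally, we compute the rates of some elementary schedules. All of them satisfy the hypotheses of [6, Theorem 3.1] and have summable increments.

**Corollary 3.5** *Let $N\ge2$ and $\alpha_k=A/(k+k_0)$, where $cA>1$ and $k_0\ge2A$. Let*
$$\beta_k=b+\psi(k+k_0)\,e\in(\xi,\zeta)^N,$$
*where $b,e\in\mathbb R^N$ and either $\psi(t)=t^{-s}$ with $s>0$, or $\psi(t)=1/\log t$. If $e$ is a scalar multiple of $b$, then $R_n(\beta)\asymp n^{-1/2}$ as $n\to\infty$. Otherwise,*
$$R_n(\beta)\asymp\begin{cases}n^{-\min\{1/2,\ 1/4+s/2\}},&\psi(t)=t^{-s},\\[2pt] n^{-1/4}/\log n,&\psi(t)=1/\log t.\end{cases}$$

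*Proof* If $e$ is a multiple of $b$, then $\beta_{k+1}=(1+\nu_k)\beta_k$ with $\nu_k=o(1/k)$. Apply Theorem 3.1 with $\delta_k=0$, and Theorem 3.2(a).

Otherwise $b^ie^j\ne b^je^i$ for some $i<j$. The corresponding Wronskian is $(b^ie^j-b^je^i)\psi'(t+k_0)$. By (2.2), condition (3.14) holds with $\delta_n=\min\{1,|\psi'(n+k_0)|\}=o(\alpha_n)$. In the two cases, $\Psi_n$ is eventually a constant multiple of
$$(n+k_0)^{-\min\{1,\,1/2+s\}}\qquad\text{or}\qquad(n+k_0)^{-1/2}\log^{-2}(n+k_0),$$
respectively. Since $cA>1$, condition (B) holds, and Theorem 3.3 applies. □

## 4 An extension of our results

Zhang and Yang [6, Section 4] also apply (1.2) to $\lambda_i$-strictly pseudo-contractive mappings $Y_i$. These satisfy, with $0\le\lambda_i<1$,
$$\|Y_ix-Y_iy\|^2\le\|x-y\|^2+\lambda_i\|(I-Y_i)x-(I-Y_i)y\|^2,\qquad\forall x,y\in H.$$
Their algorithm takes $T_i=\omega_iI+(1-\omega_i)Y_i$, where $\lambda_i\le\omega_i<1$.

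Fix the numbers $\lambda_i$ and $\omega_i$. Let $\hat R_n(\beta)$ be the supremum of $\max_i\|x_n-Y_ix_n\|$ over all such problems satisfying (2.1).

**Theorem 4.1** *Under their respective hypotheses, the upper bound of Theorem 3.1 and the estimates for $R_n(\beta)$ in Theorems 3.3 and 3.4 and Corollary 3.5 hold for $\hat R_n(\beta)$. The constants may also depend on $\lambda_i$ and $\omega_i$.*

*Proof* Expanding the defining inequality shows that $Y_i$ is $\lambda_i$-strictly pseudo-contractive if and only if $Z_i=\lambda_iI+(1-\lambda_i)Y_i$ is nonexpansive. This correspondence is bijective and preserves fixed points. With $\theta_i=(1-\omega_i)/(1-\lambda_i)\in(0,1]$, we have
$$T_i^k=(1-\theta_i\beta_k^i)I+\theta_i\beta_k^iZ_i,\qquad x-Z_ix=(1-\lambda_i)(x-Y_ix).$$
Hence $\hat R_n(\beta)\asymp R_n(\tilde\beta)$, where $\tilde\beta_k^i=\theta_i\beta_k^i\in(\xi\min_j\theta_j,\zeta)$.

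Passing from $\beta$ to $\tilde\beta$ preserves (3.1) and the derivative bounds. It multiplies the Wronskian of coordinates $i,j$, and the corresponding determinant in Theorem 3.2(a), by $\theta_i\theta_j$. So Theorems 3.1 and 3.2 apply to $\tilde\beta$, with a larger $\Lambda$, wherever they were applied to $\beta$ in Section 3. □

Taking $\lambda_i=0$ and $\omega_i=\frac12$ shows that these orders remain sharp when all the $T_i$ are required to be firmly nonexpansive.
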